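# Structural Breaks Identify High Dimensional Vector Autoregressive Models Under Arbitrary Stationary Confounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—The transition matrix of a vector autoregressive (VAR) model is commonly read as a network of direct effects. This reading fails when hidden series act on the observed ones. We study piecewise VAR models whose error is an arbitrary stationary Gaussian process with a spectral density bounded above and below. Without breaks, the transition matrix is completely unidentified. We prove that breaks of unknown location and content identify it exactly on the subspace that is *controllable from the jumps*, so that one changed edge can identify an entire network. The controllability Gramian measures the available information. For $p$ series, $n$ time points, a rank $r$ background, $d$ sparse parameters and $m$ breaks, we construct an estimator with mean squared error of order $(rp+d\log p+m\log n)/(nw)$, where $w$ is the smallest eigenvalue of the Gramian. A minimax lower bound matches the first two terms, including the dependence on $w$. The error spectrum is never estimated, and $p$ may far exceed $n$. Under summability conditions, a procedure based on linear programming recovers the sparse components in polynomial time, even with pervasive hidden factors.**

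***Index Terms*—Vector autoregression, change points, hidden confounding, controllability, minimax rates.**

## I. Introduction

Piecewise stationary VAR models are fitted in finance and neuroscience to learn when a system changed and which series drive which others. High dimensional guarantees are available for sparse transition matrices [19], [25]. Building on [4], Bai, Safikhani and Michailidis [2] added a constant low-rank component that represents a common background, and later allowed it to change [3].

These works assume that the errors are white noise. A persistent hidden series violates this assumption, and regression on the past then no longer estimates the direct effects [10]. Existing remedies restrict the hidden part or require side information:

- The hidden series are few and widely spread [14], or pervasive enough to be removed as factors [7].
- They are no more numerous than the observed series, and the noise is non-Gaussian. With second moments alone, the same work obtains up to $\binom{2p}{p}$ candidates [10].
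- The cross-sectional correlation of the noise is restricted [8], [20].
- An instrument is observed [23], or the graph is known and satisfies suitable criteria [13].

This paper shows that the breaks themselves can do this job. We keep the premise of [2], that the background persists while the network changes, but let the background be an unrestricted stationary process. The key contributions are:

- **Identification.** The jumps are always identified. The transition matrices are identified if and only if the system is controllable from the jumps (Corollary 1).
- **Information.** The distance between two models, minimized over the confounding, is determined by a controllability Gramian, up to dimension-free constants and a boundary term (Theorem 1).
- **Optimal estimation.** One estimator attains the minimax rate without knowing the breaks, the Gramian or the error spectrum (Theorems 2 and 4). With a well conditioned Gramian, arbitrary confounding costs only a constant factor.
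- **Computation.** Under summability conditions, the sparse components can be recovered in polynomial time (Theorem 3).

Using instability for identification is an established idea [16]–[18]. Three results are especially close in spirit. Switching regulators identifies a feedback system whose input is measured [21]. Coprime channels are blindly identifiable when they share one realization of the input [27]. One observed instrument can identify the effects of many regressors through the dynamics [23]. In our setting no input or instrument is observed, and the segments share only the *law* of the error. To our knowledge, neither the identified set nor any rate of estimation was known for this problem.

Section II presents the model and settles identifiability. Section III develops the estimator, and Section IV the polynomial time procedure. Section V gives the lower bound and examples. Proofs are in the Appendix.

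*Notation:* A prime denotes transposition and $\star$ marks true values. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, while $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The lag variable is $z$, and $P^*(z)=\sum_hP_h'z^{-h}$ when $P(z)=\sum_hP_hz^h$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the constants $M,\rho,\kappa$ below. We take $n,p\ge3$.

## II. Model Formulation

A *path* is a sequence $\mathbf B=(B_1,\dots,B_n)$ of $p\times p$ matrices, extended by $B_t=B_1$ for $t<1$ and $B_t=B_n$ for $t>n$. A time $t$ with $B_t\neq B_{t-1}$ is a *break*, and $B_t-B_{t-1}$ is its *jump*. We observe $\mathbf X=(X_0',\dots,X_n')'$, where

$$X_t=B_tX_{t-1}+U_t,\qquad t\in\mathbb Z. \tag{1}$$

We make the following assumptions.

**H1** There are $M\ge1$ and $\rho\in(0,1)$ such that, for all $t$ and all $h\ge0$,
$$\|B_tB_{t-1}\cdots B_{t-h+1}\|_2\le M\rho^h,\qquad \|B_t^h\|_2\le M\rho^h .$$

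**H2** The process $U$ is centered, stationary and Gaussian. Its spectral density $f(z)=\sum_h\mathbb E(U_tU_{t-h}')z^h$ belongs to the set $\mathcal F_\kappa$ of densities with $\kappa^{-1}I\preceq f\preceq\kappa I$ almost everywhere on $|z|=1$.

Assumption H1 holds, for example, if every $\|B_t\|_2\le\rho$. It gives the solution $X_t=\sum_{h\ge0}B_t\cdots B_{t-h+1}U_{t-h}$. Assumption H2 lets $U$ collect the effects of any number of stationary hidden series, at any lags, provided that $X$ does not feed back into them. No rank, sparsity or smoothness condition is placed on $f$. We write $\Sigma(\mathbf B,f)$ for the covariance matrix of $\mathbf X$.

Without a break, nothing is identified. For any stable $\widetilde B$, the residual $X_t-\widetilde BX_{t-1}$ is again stationary with a spectrum bounded above and below, so every stable matrix fits equally well.

To see why a break helps, put $A_t(z)=I-zB_t$ and let $\Theta$ be the Wold filter of $U$. A long segment containing $t$ reveals the Wold filter $A_t^{-1}\Theta$ of $X$. In the ratio of two such filters $\Theta$ cancels, leaving

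$$A_\tau^{-1}A_t=I-\sum_{h\ge0}z^{h+1}R_h(\tau,t),\qquad R_h(\tau,t):=B_\tau^h(B_t-B_\tau). \tag{2}$$

The jump thus acts as an input whose impulse response is visible. This suggests the *controllability Gramian of the breaks*,

$$W=\frac1n\sum_{\tau=1}^nW_\tau,\qquad W_\tau=\frac1n\sum_{t=1}^n\sum_{h\ge0}R_h(\tau,t)R_h(\tau,t)'. \tag{3}$$

Let $\mathcal V_0$ be the span of the columns of all jumps. Since $B_\tau-B_1$ maps into $\mathcal V_0$, induction on $H$ shows that $\sum_{h\le H}B_\tau^h\mathcal V_0$ does not depend on $\tau$. The range of $W$ is therefore Kalman's controllable subspace [15],

$$\mathcal V=\mathcal V_0+B_1\mathcal V_0+\dots+B_1^{p-1}\mathcal V_0 .$$

For a perturbation $\mathbf E=(E_1,\dots,E_n)$ with time average $\bar E$, define

$$\|\mathbf E\|_{\mathbf B}^2=\sum_{t=1}^n\|E_t-\bar E\|_F^2+n\|\bar EW^{1/2}\|_F^2 , \tag{4}$$

where $W$ is the Gramian of $\mathbf B$. Finally, set $\Lambda=\max\{1+M,M/(1-\rho)\}$ and $\kappa_1=\Lambda^4\kappa$.

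**Theorem 1:** Let $\mathbf B$ and $\widetilde{\mathbf B}=\mathbf B+\mathbf E$ satisfy H1, and let $\beta=\max_t\|E_t\|_F$.

(a) For all $f,\widetilde f\in\mathcal F_\kappa$,
$$\|\mathbf E\|_{\mathbf B}\le C\big(\|\Sigma(\mathbf B,f)-\Sigma(\widetilde{\mathbf B},\widetilde f)\|_F+\beta\big).$$

(b) For every $f\in\mathcal F_\kappa$ there is $\widetilde f\in\mathcal F_{\kappa_1}$ with
$$\|\Sigma(\mathbf B,f)-\Sigma(\widetilde{\mathbf B},\widetilde f)\|_F\le C\big(\|\mathbf E\|_{\mathbf B}+\beta\big).$$

The term $\beta$ comes from the ends of the sample and does not grow with $n$. To state identifiability, let $\mathbf B^{[k]}$ be the path of length $kn$ that repeats each $B_t$ exactly $k$ times.

**Corollary 1:** Let all matrices in $\mathbf B$ and $\widetilde{\mathbf B}$ have spectral radius below one, and let $f\in\bigcup_\kappa\mathcal F_\kappa$. The following are equivalent.

(i) Some $\widetilde f\in\bigcup_\kappa\mathcal F_\kappa$ satisfies $\Sigma(\mathbf B^{[k]},f)=\Sigma(\widetilde{\mathbf B}^{[k]},\widetilde f)$ for every $k$.

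(ii) There is one matrix $E$, vanishing on $\mathcal V$, such that $\widetilde B_t=B_t+E$ for all $t$.

In particular, the path is identified if and only if $\mathcal V=\mathbb R^p$.

## III. The Estimation Procedure and Its Properties

For $0\le r\le p$, $d\ge1$ and $m\ge0$, let $\mathcal B$ be the class of paths that satisfy H1, have at most $m$ breaks, and can be written as

$$B_t=L+S_t,\quad \operatorname{rank}L\le r,\quad\|L\|_2\le M,\quad \|S_1\|_0+\sum_{t=2}^n\|S_t-S_{t-1}\|_0\le d .$$

This is the structure of [2], without conditions on spikiness or spacing. Taking $r=p$ allows an unstructured background. Put

$$D=rp+d\log p+m\log n .$$

The argument behind (2) cannot be implemented directly, because under H2 the Wold filters cannot be estimated when $p\gg n$. We use instead the fact that $\Sigma(\mathbf B,f)$ is *linear* in $f$. Each path then corresponds to a convex set of covariance matrices, and one hyperplane separates two such sets for all error spectra at once. Tests between convex hypotheses are studied in [11]. The passage from tests to an estimator is due to Le Cam and Birgé; see [5].

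### A. Step 1: Candidate Paths

Measure the distance between two paths through their responses (2):

$$\operatorname{dist}(\mathbf B,\widetilde{\mathbf B})^2=\frac1n\sum_{\tau,t=1}^n\sum_{h\ge0}\|R_h(\tau,t)-\widetilde R_h(\tau,t)\|_F^2 .$$

Let $\mathcal N$ be a maximal subset of $\mathcal B$ whose pairwise distances exceed $\sqrt D$. It is finite by Lemma 3 of the Appendix.

### B. Step 2: Screening by Pairwise Tests

Let $\mathcal C(\mathbf B)$ be the closure of $\{\Sigma(\mathbf B,f):f\in\mathcal F_{\kappa_1}\}$, a compact convex set. For each pair of candidates, fix points $\Sigma\in\mathcal C(\mathbf B)$ and $\widetilde\Sigma\in\mathcal C(\widetilde{\mathbf B})$ that are closest in Frobenius norm. Put $Q=\widetilde\Sigma-\Sigma$ and $\delta(\mathbf B,\widetilde{\mathbf B})=\|Q\|_F$. We say that $\widetilde{\mathbf B}$ *beats* $\mathbf B$ if

$$\mathbf X'Q\mathbf X\ge\tfrac12\operatorname{tr}\{Q(\Sigma+\widetilde\Sigma)\}. \tag{5}$$

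In every pair, at least one candidate beats the other.

### C. Step 3: Parameter and Change Point Estimation

The *score* of $\mathbf B\in\mathcal N$ is the largest $\delta(\mathbf B,\widetilde{\mathbf B})$ among the candidates $\widetilde{\mathbf B}$ that beat it, or zero if there are none. The estimator $\widehat{\mathbf B}$ is a candidate of smallest score.

**Theorem 2:** Suppose that $\mathbf B^\star\in\mathcal B$ and H2 holds. For every $x>0$, with probability at least $1-e^{-x}$,

$$\max\big\{\|\widehat{\mathbf B}-\mathbf B^\star\|_{\mathbf B^\star}^2,\ \|\widehat{\mathbf B}-\mathbf B^\star\|_{\widehat{\mathbf B}}^2\big\}\le\varepsilon^2:=C(D+x). \tag{6}$$

No controllability is assumed. The second bound uses the Gramian of the estimate, so the data themselves show which directions have been estimated reliably.

**Corollary 2:** On the event (6), the following hold.

(a) If $w=\lambda_{\min}(W^\star)>0$, then
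$$\frac1n\sum_{t=1}^n\|\widehat B_t-B_t^\star\|_F^2\le C\,\frac{rp+d\log p+m\log n+x}{nw}.$$

(b) Suppose every jump has Frobenius norm at least $v$, and every segment has length at least $4N$ for an integer $N>8\varepsilon^2/v^2$. Flag the times $t\in(N,n-N+1]$ at which
$$\Big\|\sum_{i=0}^{N-1}(\widehat B_{t+i}-\widehat B_{t-N+i})\Big\|_F>\varepsilon\sqrt{2N}.$$
Then every break is flagged, and every flagged time is less than $N$ from a break. Grouping flagged times less than $2N$ apart gives the exact number of breaks.

*Remark 1:* For white errors and jumps bounded below, Theorem 3 of [2] has a localization error of larger order than $m(d^2+r^2)(rp+d\log p)$. Part (b) gives order $D$, under confounding and without controllability. We do not claim that this localization rate is optimal.

*Remark 2:* The proof applies to any subclass of $\mathcal B$, such as the one with $\|L\|_\infty\le\alpha/p$ used in [1], [2]. There $\widehat L-L^\star$ agrees with $\widehat B_t-B_t^\star$ outside $2d$ entries, and hence
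$$\|\widehat L-L^\star\|_F^2+\|\widehat S_t-S_t^\star\|_F^2\le C\big(\|\widehat B_t-B_t^\star\|_F^2+d\alpha^2/p^2\big).$$

*Remark 3:* Stationarity of $U$ is the identifying assumption, but it need not be exact. Suppose $\mathbf X$ is centered Gaussian, and its covariance has bounded spectral norm and lies within Frobenius distance $\eta$ of $\Sigma(\mathbf B^\star,f)$ for some $f\in\mathcal F_\kappa$. The proof then gives (6) with $D+x+\eta^2$ in place of $D+x$.

## IV. A Polynomial Time Procedure

The estimator above searches an exponentially large set. We now obtain a tractable one under a different assumption. Let $\|A\|_{rc}$ be the largest absolute row or column sum of $A$. For a series, put $\|P\|_{rc}=\sum_h\|P_h\|_{rc}$ and $\|P\|_\infty=\sup_h\|P_h\|_\infty$.

**H3** (i) H1 holds with $\|\cdot\|_{rc}$ in place of $\|\cdot\|_2$.

(ii) $U_t=\Theta(z)e_t$, with $e_t$ independent $N(0,\Sigma_e)$ and $\Theta(0)=I$. Both $\Theta$ and $\Theta^{-1}$ are power series whose $h$-th coefficients have $\|\cdot\|_{rc}$ norm at most $M\rho^h$. Also, $\|\Sigma_e\|_\infty\le M$ and $\|\Sigma_e^{-1}\|_{rc}\le M$.

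(iii) $B_t=L+S_t$ with $\|L\|_\infty\le\alpha/p$ and $\alpha\le M$.

The spectrum may now grow with $p$. For example, add a scalar AR(1) factor with loadings $\pm1$ to standard white noise, and let $u$ be the normalized loading vector. Then $\Theta=I+(\theta(z)-1)uu'$ for a scalar ARMA(1,1) filter $\theta$, and $\Sigma_e=I+(\sigma^2-1)uu'$ with $\sigma^2\asymp p$. Since $\|uu'\|_{rc}=1$, condition (ii) holds.

Index the segments by $j,k$. Write $B^{(j)},S^{(j)},A_j,W_j,R_h^{jk}$ for the corresponding quantities, and put $f_j=A_j^{-1}f(A_j^{-1})^*$ and $F_{jk}=A_j^{-1}A_k$. The procedure rests on the linear equation

$$F_{jk}f_k=f_jF_{kj}^*, \tag{7}$$

both sides of which equal $A_j^{-1}f(A_k^{-1})^*$. Fix a block length $N$, and set $\mu=\sqrt{\log(np)/N}$ and $q=\lceil C\log N\rceil$.

**Step 1.** Cut $\{1,\dots,n\}$ into consecutive blocks $I_b$ of length $N$, discarding any remainder. Compute
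$$\widehat f_{[b]}(z)=\sum_{|h|\le q}\frac{z^h}N\sum_{t,\,t-h\in I_b}X_tX_{t-h}' .$$
Flag an interior block $b$ if $\|\widehat f_{[b+1]}-\widehat f_{[b-1]}\|_\infty>2C_0\mu$. Let $\widehat f_j$ be the estimate from one block in the $j$-th run of unflagged blocks.

**Step 2.** For $j\ne k$, find matrix polynomials $F,G$ of degree at most $q$ with
$$F(0)=G(0)=I,\qquad\|F\|_{rc},\|G\|_{rc}\le C_1,\qquad\|F\widehat f_k-\widehat f_jG^*\|_\infty\le C_2\mu .$$
Let $\widehat R_h^{jk}$ be the coefficient of $z^{h+1}$ in $-F$.

**Step 3.** With $\lambda=C_3(\mu+\alpha/p)$, let $\widehat S^{(j)}$ minimize $\|S\|_1$ subject to
$$\|\widehat R_{h+1}^{jk}-S\widehat R_h^{jk}\|_\infty\le\lambda\qquad\text{for all }k\ne j,\ 0\le h<q .$$

Steps 2 and 3 are linear programs of polynomial size. They are of Dantzig type [6], as used for VAR models in [12] and for differential networks in [28].

**Theorem 3:** There are constants $C_0,\dots,C_4$, depending only on $M,\rho$, with the following property. Suppose H3 holds, $N\ge\log(np)$, every segment has length at least $4N$, and every jump has an entry of modulus at least $C_4\mu$. Then, with probability at least $1-1/(np)$:

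(a) Every break lies in a flagged block. Each run of flagged blocks has at most three blocks and contains exactly one break.

(b) If $w=\lambda_{\min}(W)>0$, then for every segment $j$,
$$\|\widehat S^{(j)}-S^{(j)}\|_F^2\le\frac{C\|S^{(j)}\|_0}{w^2}\Big(\frac{\log(np)}N+\frac{\alpha^2}{p^2}\Big).$$

## V. Performance Evaluation

Our evaluation is analytical: we give a lower bound and then examine the Gramian in several scenarios.

### A. Minimax Optimality

**Theorem 4:** Let $\rho\ge1/2$, $\kappa\ge16$, $m\ge1$, $2p\le d\le p^{3/2}$ and $0<w\le1/48$, and let $p$ exceed an absolute constant. Suppose that $nw\ge(d/p)^2\log p$, and that $nw\ge p$ if $r\ge1$. Then

$$\inf_{\widehat{\mathbf B}}\ \sup_{\substack{\mathbf B\in\mathcal B,\ \lambda_{\min}(W)\ge w\\ f\in\mathcal F_\kappa}}\mathbb E\,\frac1n\sum_{t=1}^n\|\widehat B_t-B_t\|_F^2\ \ge\ c\,\frac{rp+d\log p}{nw}.$$

In this range, Corollary 2(a) is therefore minimax optimal whenever $m\log n\le C(rp+d\log p)$. For $r=0$ the range includes $p\gg n$. The sparse models in the proof also satisfy H3. Hence Theorem 3 is optimal in this range when $\alpha=0$, $w\asymp1$, $N\asymp n$ and $\log n\le C\log p$.

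### B. Scenarios Examined

*1) Every series changes its own lag.* Suppose there is one break, at a fraction $\pi$ of the sample, whose jump is diagonal with entries of modulus at least $a$. The terms $h=0$ in (3) give $w\ge2\pi(1-\pi)a^2$. For fixed $a$ and $\pi$, the rate is $D/n$, as it would be without confounding.

*2) The simulation design of [2].* There, one off-diagonal of the sparse component takes the values $-a,a,-a$ on three equal segments. This gives $W\succeq\frac{16}9a^2\Pi$ for a coordinate projection $\Pi$ of rank $p-1$. All columns but one can thus be estimated at rate $D/(na^2)$ under any confounding that satisfies H2.

*3) One edge changes.* Let $B_1=\operatorname{diag}(a)+uv'$, where the $a_k$ are distinct and $u,v$ have no zero entries. Let the break change one entry in row $i$. We claim that $\mathcal V=\mathbb R^p$.

Otherwise $\mathcal V^\perp$ is a nonzero invariant subspace of $B_1'$, so $B_1$ has a complex left eigenvector $y$ with $y_i=0$. The $i$-th coordinate of the eigenvalue equation gives $y'u=0$. Then $y$ is an eigenvector of $\operatorname{diag}(a)$, hence a multiple of a coordinate vector, which contradicts $y'u=0$.

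One changed edge therefore identifies all $p^2$ entries. Without the term $uv'$, it would identify only one column. Here the low-rank component *creates* identifiability.

*4) Few rows change.* If $\dim\mathcal V_0=k\ge1$, some unit vector is orthogonal to $B_\tau^h\mathcal V_0$ for all $\tau$ and all $h<\lceil p/k\rceil-1$. Hence $w\le C\rho^{2p/k}$. So $w\ge1/n$ requires changes in at least $cp/\log n$ rows. With fewer changes, (6) still controls the directions in which $W$ is large.

## VI. Conclusion

Structural breaks identify a VAR network under arbitrary stationary confounding, exactly as far as the network is controllable from them. The controllability Gramian determines the minimax error, and the infinite dimensional error spectrum adds no further cost in rate. It remains open whether the rate of Theorem 2 can be attained in polynomial time under H1 and H2 alone. Feedback from the observed series to the hidden ones, and breaks at several lags, are also outside the present analysis.

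## Appendix

For a series $P$, let $\|P\|^2=\sum_h\|P_h\|_F^2$. By Parseval's identity, multiplication by a matrix function of spectral norm at most $C$ on the unit circle increases $\|P\|$ by at most a factor $C$.

On $\ell^2(\mathbb Z;\mathbb R^p)$, let $T(P)$ be convolution with $P$, and let $(\mathcal Ax)_t=x_t-B_tx_{t-1}$. By H1, the operators $\mathcal A^{\pm1}$ and the matrices $A_t(z)^{\pm1}$, $|z|=1$, have norm at most $\Lambda$. The covariance operator of $X$ is $\mathcal A^{-1}T(f)(\mathcal A^{-1})'$. Hence, for $f\in\mathcal F_\kappa$,

$$(\kappa\Lambda^2)^{-1}I\preceq\Sigma(\mathbf B,f)\preceq\kappa\Lambda^2I. \tag{8}$$

We use the Hanson–Wright inequality [24, Theorem 6.2.1]. If $Y$ is centered Gaussian with covariance at most $CI$, then

$$\mathbb P(|Y'QY-\mathbb EY'QY|\ge u)\le2\exp\big(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|_2\}\big). \tag{9}$$

For paths $\mathbf B$ and $\widetilde{\mathbf B}=\mathbf B+\mathbf E$ satisfying H1, define

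$$K_t=\widetilde A_tA_t^{-1},\qquad V=\frac1n\sum_{\tau,t=1}^n\|K_t-K_\tau\|^2,$$

$$|\mathbf E|_{\mathbf B}^2=\frac1n\sum_{\tau,t=1}^n\Big(\|E_t-E_\tau\|_F^2+\sum_{h\ge0}\|E_\tau R_h(\tau,t)\|_F^2\Big).$$

**Lemma 1:** $\operatorname{dist}(\mathbf B,\widetilde{\mathbf B})^2\asymp V\asymp|\mathbf E|_{\mathbf B}^2\asymp\|\mathbf E\|_{\mathbf B}^2$.

*Proof:* The first relation follows from (2) and
$$K_t-K_\tau=\widetilde A_\tau(\widetilde A_\tau^{-1}\widetilde A_t-A_\tau^{-1}A_t)A_t^{-1}.$$

Next, $K_\tau=I-\sum_{h\ge0}z^{h+1}E_\tau B_\tau^h$ and $A_t=A_\tau-z(B_t-B_\tau)$. Therefore

$$(K_t-K_\tau)A_t=-z(E_t-E_\tau)-\sum_{h\ge0}z^{h+2}E_\tau R_h(\tau,t), \tag{10}$$

which gives the second relation.

Finally, $|\mathbf E|_{\mathbf B}^2=2\sum_t\|E_t-\bar E\|_F^2+\sum_\tau\|E_\tau W_\tau^{1/2}\|_F^2$. Replacing $E_\tau$ by $\bar E$ turns the last sum into $n\|\bar EW^{1/2}\|_F^2$. Since $\|W_\tau\|_2\le C$, this changes its square root by at most $C(\sum_\tau\|E_\tau-\bar E\|_F^2)^{1/2}$. ■

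The next lemma is a form of the perturbation bound for Cholesky factors; compare [22].

**Lemma 2:** Let $P,Q$ be lower triangular with unit diagonal, and let $\kappa^{-1}I\preceq\Omega\preceq\kappa I$. Then
$$\|P-Q\|_F\le\kappa^2\|Q\|_2\|Q^{-1}\|_2\|P^{-1}\|_2\,\|P\Omega P'-Q\Omega Q'\|_F .$$

*Proof:* Write $\Omega=ZZ'$ with $Z$ lower triangular. Then $J=Z^{-1}Q^{-1}PZ$ is unit lower triangular, and
$$(QZ)^{-1}(P\Omega P'-Q\Omega Q')\{(PZ)^{-1}\}'=J-(J^{-1})'.$$
The strictly lower triangular part of the right side is $J-I$. So $\|J-I\|_F$ is at most the Frobenius norm of the left side. Now use $P-Q=QZ(J-I)Z^{-1}$. ■

**Proof of Theorem 1:** (a) Let $\delta=\|\Sigma(\mathbf B,f)-\Sigma(\widetilde{\mathbf B},\widetilde f)\|_F$ and $\mathcal G=\widetilde{\mathcal A}\mathcal A^{-1}$. Both $\mathcal G$ and $\mathcal G^{-1}$ are unit lower triangular, with norm at most $\Lambda^2$. For $t>s$, the blocks of $\mathcal G$ satisfy

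$$G_{t,s}=-E_tB_{t-1}\cdots B_{s+1},\qquad\|G_{t,s}\|_F\le C\beta\rho^{t-s}. \tag{11}$$

Consider the residuals $Y_t=X_t-\widetilde B_tX_{t-1}$, $1\le t\le n$. Under $(\mathbf B,f)$ they equal $(\mathcal GU)_t$. Under $(\widetilde{\mathbf B},\widetilde f)$ they are stationary with density $\widetilde f$. Their two covariance matrices differ by at most $\Lambda^2\delta$ in Frobenius norm.

For an interval $I\subset\{1,\dots,n\}$, let $G_I$, $\Omega_I$ and $\widetilde\Omega_I$ be the principal submatrices of $\mathcal G$, $T(f)$ and $T(\widetilde f)$. By (11), the part of $\mathcal G$ with rows in $I$ and columns before $I$ has Frobenius norm at most $C\beta$. Hence

$$\|G_I\Omega_IG_I'-\widetilde\Omega_I\|_F\le C(\delta+\beta).$$

The matrices $\Omega_I$ and $\widetilde\Omega_I$ depend only on the length of $I$. By triangularity, $G_I^{-1}$ is a principal submatrix of $\mathcal G^{-1}$ and so has bounded norm. Lemma 2 therefore gives, for $1\le a<n$,

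$$\|G_{[1,n-a]}-G_{[a+1,n]}\|_F\le C(\delta+\beta). \tag{12}$$

Let $g_s(z)=\sum_{h\ge0}G_{s+h,s}z^h$ describe block column $s$. In $\sum_{s=1}^{n-a}\|g_s-g_{s+a}\|^2$, the coefficients with $s+h\le n-a$ are controlled by (12). By (11), the others contribute at most $C\beta^2$. With $\bar g=n^{-1}\sum_{s=1}^ng_s$, it follows that

$$\sum_{s=1}^n\|g_s-\bar g\|^2=\frac1n\sum_{a=1}^{n-1}\sum_{s=1}^{n-a}\|g_s-g_{s+a}\|^2\le C(\delta+\beta)^2 .$$

Also $\|g_0-\bar g\|\le C\beta$, by (11). Column $t-1$ of the identity $\mathcal G\mathcal A=\widetilde{\mathcal A}$ reads $g_{t-1}-zg_tB_t=\widetilde A_t$. Consequently,

$$(K_t-\bar g)A_t=(g_{t-1}-\bar g)-z(g_t-\bar g)B_t .$$

Thus $V\le4\sum_{t=1}^n\|K_t-\bar g\|^2\le C(\delta+\beta)^2$, and Lemma 1 proves (a).

(b) Choose $\tau$ with $\sum_{t=1}^n\|K_t-K_\tau\|^2\le V$. Put $\widetilde f=K_\tau fK_\tau^*\in\mathcal F_{\kappa_1}$. The process $\widetilde X=\widetilde{\mathcal A}^{-1}T(K_\tau)U$ follows the model $(\widetilde{\mathbf B},\widetilde f)$, and

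$$X-\widetilde X=\widetilde{\mathcal A}^{-1}\mathcal D\mathcal A^{-1}U,\qquad\mathcal D:=\widetilde{\mathcal A}-T(K_\tau)\mathcal A. \tag{13}$$

All the operators involved have bounded norm. It therefore suffices to bound the Frobenius norm of block rows $0,\dots,n$ of $\widetilde{\mathcal A}^{-1}\mathcal D$.

Block column $s$ of $\mathcal D$, read downward from row $s$, lists the coefficients of (10) with $t=s+1$. In particular, $\mathcal D$ is strictly lower triangular, and its $(t,s)$ block has Frobenius norm at most $C\beta\rho^{t-s}$. There are three groups of columns.

- Columns $s\ge n$ contribute nothing.
- Columns $0\le s<n$ contribute at most $CV$ to the squared norm.
- For $s<0\le t$, the $(t,s)$ block of $\widetilde{\mathcal A}^{-1}\mathcal D$ has Frobenius norm at most $C\beta(t-s)\rho^{t-s}$. These blocks contribute at most $C\beta^2$.

Lemma 1 completes the proof. ■

**Proof of Corollary 1:** The paths $\mathbf B^{[k]}$ and $\widetilde{\mathbf B}^{[k]}$ consist of at most $n$ stable segments. They therefore satisfy H1 with constants independent of $k$. Repetition leaves $W$ and $\beta$ unchanged and multiplies (4) by $k$.

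Under (i), Theorem 1(a) gives $k\|\mathbf E\|_{\mathbf B}^2\le C\beta^2$ for all $k$. Hence $\|\mathbf E\|_{\mathbf B}=0$, which is (ii).

Under (ii), (10) shows that all $K_t$ equal one filter $K$. Then $\mathcal D=0$ in (13) for every $k$, so (i) holds with $\widetilde f=KfK^*$. ■

**Lemma 3:** For $\mathbf B\in\mathcal B$ and $R\ge1$, at most $(2R)^{CD}$ points of $\mathcal N$ lie within distance $R\sqrt D$ of $\mathbf B$.

*Proof:* We first bound packings of quadratic images, by the random separation argument of [9]. Suppose that $N$ points in a Euclidean unit ball are $\gamma$-separated, with $\gamma\le1$. Suppose also that they lie in the image of a polynomial map of degree at most two on $\mathbb R^k$. We claim that

$$N\le(C/\gamma)^{2k}. \tag{14}$$

For two of the points $v,\widetilde v$, the angle between $(v,1)$ and $(\widetilde v,1)$ has sine at least $\gamma/2$. An affine function with independent standard Gaussian coefficients thus gives them opposite signs with probability at least $\gamma/(2\pi)$. By a union bound, some $\ell=\max\{k,\lceil4\pi\gamma^{-1}\log N\rceil\}$ affine functions give the $N$ points distinct sign vectors in $\{\pm1\}^\ell$.

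Warren's theorem [26] states that $\ell\ge k$ polynomials of degree at most two in $k$ real variables realize at most $(8e\ell/k)^k$ such vectors. Hence
$$\log N\le k\log\frac C\gamma+k\log\Big(1+\frac{\log N}{2k}\Big)\le k\log\frac C\gamma+\frac{\log N}2,$$
which proves (14).

Now fix a decomposition $L+S_t$ for each path in $\mathcal B$. The supports of $S_1$ and of the increments $S_t-S_{t-1}$ can be chosen in at most $n^m2^{d+m+1}p^{2d}\le e^{CD}$ ways. Given these supports, $(S_t)$ lies in a linear space of dimension at most $d$, and $\max_t\|S_t\|_2\le2M$. Also, $L=PQ'$ for $p\times r$ matrices with $\|P\|_2\le1$ and $\|Q\|_2\le M$.

Put $k=2rp+d\le2D$. By the volume bound for covering numbers, $\mathcal B$ splits into at most $e^{CD}(CR/c_0)^k$ cells with two properties. Within a cell the supports are fixed, and any two paths differ by at most $c_0/R$ in spectral norm at every time. Here $c_0$ is a small constant.

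Let $\mathbf B^1\ne\mathbf B^2$ be points of $\mathcal N$ in one cell, both within distance $R\sqrt D$ of $\mathbf B$. Put $\mathbf F=\mathbf B^2-\mathbf B^1$. Lemma 1 and the triangle inequality give
$$\sqrt D<C|\mathbf F|_{\mathbf B^1}\le C|\mathbf F|_{\mathbf B}+C\max_t\|F_t\|_2\operatorname{dist}(\mathbf B,\mathbf B^1)\le C|\mathbf F|_{\mathbf B}+Cc_0\sqrt D .$$

For small $c_0$, such points are therefore $c\sqrt D$-separated in the Euclidean seminorm $|\cdot|_{\mathbf B}$. By Lemma 1, they lie in a ball of radius $CR\sqrt D$ for that seminorm. They also lie in the image of a quadratic map on $\mathbb R^k$. By (14), each cell contains at most $(CR)^{2k}$ of them. Summing over the cells proves the lemma. ■

**Proof of Theorem 2:** We include the quantity $\eta$ of Remark 3, which is zero in the theorem. By maximality, some $\mathbf B^\circ\in\mathcal N$ satisfies $\operatorname{dist}(\mathbf B^\star,\mathbf B^\circ)\le\sqrt D$.

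For two paths in $\mathcal B$, each $E_t$ has rank at most $2r+2d$ and spectral norm at most $2M$. Hence $\beta^2\le CD$. By Lemma 1 and Theorem 1(b), the true covariance lies within $\eta_1=C\sqrt D+\eta$ of $\mathcal C(\mathbf B^\circ)$. By Lemma 1 and Theorem 1(a), applied with $\kappa_1$,

$$\operatorname{dist}(\mathbf B^\circ,\mathbf B)\le C\{\delta(\mathbf B^\circ,\mathbf B)+\sqrt D\}\qquad\text{for all }\mathbf B\in\mathcal N. \tag{15}$$

Fix $\widetilde{\mathbf B}\in\mathcal N$ with $\delta=\delta(\mathbf B^\circ,\widetilde{\mathbf B})\ge4\eta_1$. Let $\Sigma,\widetilde\Sigma,Q$ be as in Step 2. Since $\Sigma$ is the projection of $\widetilde\Sigma$ onto the convex set $\mathcal C(\mathbf B^\circ)$, every $\Gamma$ in that set satisfies $\operatorname{tr}(Q\Gamma)\le\operatorname{tr}(Q\Sigma)$. Therefore
$$\mathbb E\,\mathbf X'Q\mathbf X\le\operatorname{tr}(Q\Sigma)+\delta\eta_1\le\operatorname{tr}(Q\Sigma)+\delta^2/4 .$$
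The threshold in (5) equals $\operatorname{tr}(Q\Sigma)+\delta^2/2$. Moreover, $\|Q\|_F=\delta$, and $\|Q\|_2\le C$ by (8). So (9) yields
$$\mathbb P(\widetilde{\mathbf B}\text{ beats }\mathbf B^\circ)\le2e^{-c_1\delta^2}.$$

Let $u_0^2$ be a sufficiently large constant multiple of $D+x+\eta^2$. By (15) and Lemma 3, for $u\ge u_0$ the number of candidates with $\delta\le2u$ is at most $(Cu/\sqrt D)^{CD}\le e^{c_1u^2/2}$. Summing over the shells $2^iu_0<\delta\le2^{i+1}u_0$ gives
$$\mathbb P\{\operatorname{score}(\mathbf B^\circ)>u_0\}\le\sum_{i\ge0}2e^{-c_14^iu_0^2/2}\le e^{-x}.$$

If $\widehat{\mathbf B}\ne\mathbf B^\circ$, one of them beats the other. Thus $\delta(\mathbf B^\circ,\widehat{\mathbf B})$ is at most the larger of their scores, which is the score of $\mathbf B^\circ$. By (15) and the triangle inequality, $\operatorname{dist}(\widehat{\mathbf B},\mathbf B^\star)\le Cu_0$ with probability at least $1-e^{-x}$. Since $\operatorname{dist}$ is symmetric, Lemma 1 gives both bounds in (6). ■

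**Proof of Corollary 2:** Let $\mathbf E=\widehat{\mathbf B}-\mathbf B^\star$. Part (a) follows from $\sum_t\|E_t\|_F^2=\sum_t\|E_t-\bar E\|_F^2+n\|\bar E\|_F^2$ and $w\le C$.

In part (b), $\bar E$ cancels from the contrast. By Cauchy–Schwarz, the estimated contrast is within $\varepsilon\sqrt{2N}$ of the true one. The true contrast vanishes if there is no break in $(t-N,t+N)$. At a break, its norm is at least $Nv>2\varepsilon\sqrt{2N}$. The claim about grouping follows because breaks are at least $4N$ apart. ■

**Proof of Theorem 3:** We repeatedly use $\|PZQ\|_\infty\le\|P\|_{rc}\|Z\|_\infty\|Q\|_{rc}$. Note that H3 implies H1.

*Sample covariances.* Put $\rho_1=(1+\rho)/2$. By H3, the coefficient of $e_{t-h}$ in $X_t$ has $\|\cdot\|_{rc}$ norm at most $C\rho_1^h$. Hence $\|\mathbb EX_tX_s'\|_\infty\le C\rho_1^{|t-s|}$. The same holds for the stationary process $X^{(j)}=A_j^{-1}U$.

If segment $j$ starts at $t_0$, then on that segment
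$$X_t-X_t^{(j)}=(B^{(j)})^{t-t_0+1}(X_{t_0-1}-X^{(j)}_{t_0-1}).$$
Each coordinate of this vector has standard deviation at most $C\rho^{t-t_0}$. For a block inside the segment, every coefficient of $\widehat f_{[b]}$ thus has entrywise bias at most $C/N$. This includes the omitted lags, provided $q$ is chosen so that $\rho_1^q\le1/N$.

Any two coordinate series have a joint covariance matrix of bounded spectral norm. By (9) and a union bound, with probability at least $1-1/(np)$,

$$\|\widehat f_{[b]}-f_j\|_\infty\le C_0\mu\quad\text{whenever }I_b\text{ lies in segment }j. \tag{16}$$

We work on this event.

*An inversion bound.* Let $P,Q$ be summable power series without constant term. We claim that

$$\|P\|_\infty\le C\|Pf_k-f_jQ^*\|_\infty. \tag{17}$$

Put $\Psi_j=A_j^{-1}\Theta$, so that $f_j=\Psi_j\Sigma_e\Psi_j^*$ and $\|\Psi_j^{\pm1}\|_{rc}\le C$. Then
$$\Psi_j^{-1}(Pf_k-f_jQ^*)(\Psi_k^{-1})^*=\Psi_j^{-1}P\Psi_k\Sigma_e-\Sigma_e(\Psi_k^{-1}Q\Psi_j)^* .$$
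The first term on the right has only positive powers of $z$, and the second has only negative powers. So the first term has $\|\cdot\|_\infty$ norm at most that of the left side. Multiplying it by $\Psi_j$ on the left and by $\Sigma_e^{-1}\Psi_k^{-1}$ on the right proves (17).

*Step 1.* Take $P=I-F_{jk}$ and $Q=I-F_{kj}$. By (2), (7) and (17),
$$\|B^{(k)}-B^{(j)}\|_\infty\le C\|f_k-f_j\|_\infty .$$
For large $C_4$, (16) shows that each block containing a break is flagged. A block that neither contains a break nor adjoins such a block is not flagged. Since segments have length at least $4N$, part (a) follows. Every unflagged block lies inside one segment, so $\|\widehat f_j-f_j\|_\infty\le C_0\mu$.

*Step 2.* By (7) and (16), the truncations of $F_{jk}$ and $F_{kj}$ at degree $q$ are feasible for large $C_1,C_2$. Any feasible pair satisfies
$$\|(F-F_{jk})f_k-f_j(G-F_{kj})^*\|_\infty\le C\mu .$$
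Hence (17) gives $\|\widehat R_h^{jk}-R_h^{jk}\|_\infty\le C\mu$ for all $h\ge0$.

*Step 3.* We have $R_{h+1}^{jk}-S^{(j)}R_h^{jk}=LR_h^{jk}$, whose entries are at most $C\alpha/p$ in modulus. Since $\|S^{(j)}\|_{rc}\le2M$, the matrix $S^{(j)}$ is feasible for large $C_3$.

The program separates over rows. Let $y$ be a row of $\widehat S^{(j)}-S^{(j)}$, and let $s$ be the sparsity of the true row. Minimality gives $\|y\|_1\le4M$ and $\|y\|_1\le2\sqrt s\|y\|_2$. Feasibility of both rows then gives $\|yR_h^{jk}\|_\infty\le C\lambda$ for all $h,k$. Also, $\sum_h\|yR_h^{jk}\|_1\le C\|y\|_1$. Therefore
$$yW_jy'\le C\lambda\sqrt s\,\|y\|_2 .$$

Finally, $A_t^{-1}-A_\tau^{-1}=zA_\tau^{-1}(B_t-B_\tau)A_t^{-1}$ implies
$$yW_\tau y'\asymp\frac1n\sum_{t=1}^n\|y(A_t^{-1}-A_\tau^{-1})\|^2 .$$
By the triangle inequality, the average of the right side over $\tau$ is at most four times its value at any one $\tau$. Thus $W\preceq CW_j$, and $\|y\|_2\le C\lambda\sqrt s/w$. Squaring and summing over rows proves (b). ■

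**Proof of Theorem 4:** Put $a=\sqrt{3w}\le1/4$. Let $\mathbf B^0$ equal $0$ up to time $\lfloor n/2\rfloor$ and $aI$ afterwards. Its Gramian is at most $a^2I$.

For $\|E\|_2\le1/4$, let $\mathbf B^E$ add $E$ at every time. This path satisfies H1 with $(M,\rho)=(1,1/2)$. The terms $h=0$ show that its Gramian is at least $\frac49a^2I\succeq wI$. Apply Theorem 1(b) with $f=I$, $\kappa=1$ and $\Lambda=2$. Since $nw\ge1$, there is $f_E\in\mathcal F_{16}$ with
$$\|\Sigma(\mathbf B^E,f_E)-\Sigma(\mathbf B^0,I)\|_F^2\le Cnw\|E\|_F^2 .$$
By (8), the Kullback–Leibler divergence between these two Gaussian laws is also at most $Cnw\|E\|_F^2$. We now construct two families of matrices $E$, using a small constant $c_0$.

*Low-rank family ($r\ge1$).* At least half of all $p\times r$ sign matrices have spectral norm at most $C\sqrt p$ [24, Theorem 4.4.5]. A Hamming ball of radius $rp/4$ contains at most a fraction $e^{-rp/8}$ of all sign matrices. Greedy selection thus gives at least $e^{rp/8}/2$ matrices with this norm bound and pairwise Hamming distance at least $rp/4$.

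Pad them with zero columns and multiply them by $\sigma$, where $\sigma^2=c_0/(nw)$. Since $nw\ge p$, we have $\|E\|_2\le1/4$, and $\mathbf B^E\in\mathcal B$. The divergences are at most $Cc_0rp$. The squared Frobenius separations are at least $c_0rp/(nw)$.

*Sparse family.* Put $k=\lfloor d/p\rfloor-1$, $b=\lfloor p/k\rfloor$ and $\ell=k^2b$. Then $d/6\le\ell\le d-p$ and $b\ge\lfloor\sqrt p\rfloor$. Consider $k\times k$ arrays of $b\times b$ permutation matrices, padded with zeros. Each has $\ell$ nonzero entries and $\|\cdot\|_{rc}$ norm $k$.

These arrays form at least $(b/e)^\ell$ words of length $\ell$ over $b$ letters. A Hamming ball of radius $\ell/2$ contains at most $2^\ell b^{\ell/2}$ words. We can therefore select at least $(\sqrt b/(2e))^\ell\ge e^{c\ell\log p}$ words at pairwise distance at least $\ell/2$.

Multiply the arrays by $\sigma$, where $\sigma^2=c_0\log p/(nw)$. The assumption on $nw$ gives $\|E\|_2\le k\sigma\le1/4$, and $\mathbf B^E\in\mathcal B$. The divergences are at most $Cc_0\ell\log p$. The squared separations are at least $c_0\ell\log p/(nw)$.

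For small $c_0$, the divergences from the common reference law are, in each family, at most a quarter of the logarithm of its size. Fano's inequality then bounds the minimax risk below by a constant times the squared separation. The larger of the two bounds proves the theorem. ■
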